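\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}[section]

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\alin}{\alpha_{\mathrm{lin}}}

\begin{document}

\title{Independent Subspaces of Cayley Graphs with Few Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the Ajtai--Koml\'os--Szemer\'edi theorem, which underlies the Jiang--Vardy improvement of the Gilbert--Varshamov bound, can produce a subspace. Fix a prime $q$ and a Cayley graph of degree $D$ on $\FF_q^n$ whose difference set is closed under nonzero scalars. Suppose that each neighbourhood spans at most $D^2/f$ edges, where $2\le f\le D$. For odd $q$ we find an independent subspace of size $\Omega(q^nD^{-1}\log f)$. For $q=2$ we obtain $(\log f)^{1/8}$ in place of $\log f$. Thus a cap meeting every subspace of codimension $s$ has $\Omega(sq^s)$ points for odd $q$, and $\Omega(s^{1/8}2^s)$ points for $q=2$. We also show that the gain over $q^n/D$ tends to infinity with $D$ if the difference set, together with $0$, contains no subspace of a fixed dimension. Finally we construct caps on which the minimum eigenvalue algorithm of Ye et al.\ gains only a constant factor.
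\end{abstract}

\maketitle

\section{Introduction}

Fix a prime $q$. We write $c,C$ for positive constants that depend only on $q$ and may change from line to line. Logarithms are natural unless a base is shown. Call a set $S\subseteq\FF_q^n\setminus\{0\}$ \emph{homogeneous} if it is closed under multiplication by nonzero scalars. Such a set is a union of projective \emph{points} $\FF_q^*x$. Its Cayley graph $G(S)$ joins $x,y\in\FF_q^n$ when $x-y\in S$, and has degree $D=|S|$.

The main example is the set of nonzero vectors of Hamming weight below $d$. Then $G(S)$ is the Gilbert graph, its independent sets are the codes of minimum distance at least $d$, and its independent subspaces are the linear ones. The rank and sum-rank metrics give further examples.

\begin{Definition}
Let $r(S)$ be the least number of linear forms with no common zero in $S$. A subspace is independent in $G(S)$ exactly when it misses $S$, so the largest independent subspace has size
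\[\alin(S)=q^{n-r(S)}.\]
We say that $S$ is \emph{$s$-blocking} if $r(S)>s$.
\end{Definition}

In matroid theory $r(S)$ is called the critical number. Since $j$ random linear forms have on average $Dq^{-j}$ common zeros in $S$, we have the classical bound:

\begin{Proposition}[Gilbert--Varshamov bound]\label{pro:GV}
An $s$-blocking set has at least $q^s$ elements. Hence $\alin(S)\ge q^{n-1}/D$ if $S$ is nonempty.
\end{Proposition}

For nonlinear codes of fixed relative distance, Jiang and Vardy \cite{JV} gained a factor of order $n$ by counting triangles in the Gilbert graph and applying the following result.

\begin{Proposition}[Ajtai, Koml\'os and Szemer\'edi \cite{AKS}; see also \cite{AKSu}]\label{pro:AKS}
Let $2\le f\le D$. If every neighbourhood in a $D$-regular graph on $N$ vertices spans at most $D^2/f$ edges, then the graph has an independent set of size at least $cN(\log f)/D$.
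\end{Proposition}

The method applies to larger alphabets \cite{VW} and to other metrics \cite{ART}, but it does not give linear codes. For linear codes in the Hamming metric, a factor of order $n$ was obtained at rate $1/2$ and special lengths in \cite{GZ}, and a factor $\sqrt n$ in general in \cite{HHLT}. Recently Yuan and Zhu \cite{YZ} and, for $q=2$, Saglam \cite{Sag} reached order $n$ in general. Their proofs use estimates, particular to Hamming balls, on long linear dependencies among vectors of low weight.

Ye, Zhang, Li, Wang, Yan and Ma \cite{Ye} obtain linear codes from the graph itself. Their algorithm repeatedly restricts the Gilbert graph to the hyperplane belonging to its minimum eigenvalue, until no edge is left. Every intermediate graph has the form $G(S)$, and the algorithm makes sense for every homogeneous $S$. This suggests a question that we have not seen in the literature.

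\begin{Problem}\label{prob:main}
If $G(S)$ has few triangles, can the independent set in Proposition \ref{pro:AKS} be taken to be a subspace? Does the minimum eigenvalue algorithm find one?
\end{Problem}

For $q>2$ every edge of $G(S)$ lies in triangles inside an affine line. We do not count these.

\begin{Definition}
Let $T(S)$ be the number of ordered pairs of linearly independent vectors $x,y\in S$ with $x+y\in S$. A homogeneous set is a \emph{cap} if $T(S)=0$, that is, if no three of its points are collinear.
\end{Definition}

Note that $T(S)$ is at most twice the number of edges in a neighbourhood. For caps, Problem \ref{prob:main} asks how small an $s$-blocking cap can be. The smallest $s$-blocking sets are subspaces with $0$ removed \cite{BB}, and the work on the next smallest ones, such as \cite{GS}, concerns sizes within a constant factor of $q^s$. For dense binary caps the critical number is studied in \cite{GN} and \cite{HP}. We know of no earlier lower bound for caps in unrestricted dimension that exceeds $q^s$ by an unbounded factor.

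In this paper we prove (Theorem \ref{thm:main}) that if $S$ is homogeneous and $T(S)\le D^2/f$ with $2\le f\le D$, then
\begin{equation}\label{eq:main}
\alin(S)\ge c\,\frac{q^n}{D}(\log f)^{\gamma_q},
\qquad
\gamma_q=\begin{cases}1&\text{if $q$ is odd},\\ 1/8&\text{if $q=2$}.\end{cases}
\end{equation}
So for odd $q$ the first question has a positive answer. In every metric invariant under translations and nonzero scalars, an improvement obtained from Proposition \ref{pro:AKS} holds for linear codes, up to a constant factor. For $q=2$ we do not reach the full logarithm. For the Hamming metric itself, \eqref{eq:main} does not improve on \cite{YZ,Sag}. What is new is that a triangle count suffices, for every homogeneous $S$.

Section \ref{sec:2} relates blocking sets to their spectra. Section \ref{sec:3} proves \eqref{eq:main} and shows that the exponent cannot exceed $2$. It also shows that the gain is unbounded whenever $S\cup\{0\}$ contains no subspace of a fixed dimension. Section \ref{sec:4} answers the second question in the negative, and Section \ref{sec:5} lists open problems.

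\section{The Spectrum of a Blocking Set}\label{sec:2}

Let $S$ be nonempty and homogeneous, and put $N=q^n$ and $z=e^{2\pi i/q}$. As in \cite{Ye}, the eigenvalues of $G(S)$ are
\begin{equation}\label{eq:eig}
\lambda_v=\sum_{x\in S}z^{\langle x,v\rangle}=\frac{q|S\cap v^\perp|-D}{q-1},\qquad v\in\FF_q^n.
\end{equation}
Indeed, a point contributes $q-1$ if it lies in $v^\perp$, and $-1$ otherwise. Put $\theta_v=\lambda_v/D\in[-1,1]$, and write $\EE_v$ for the average over $\FF_q^n$. By orthogonality of characters,
\[W_p:=\EE_v\lambda_v^p=|\{(x_1,\dots,x_p)\in S^p: x_1+\dots+x_p=0\}|.\]
In particular $D\,\EE_v\theta_v^2=1$.

If $V$ is a subspace of codimension $j$, then $r(S)\le j+r(S\cap V)$. So if $S$ is $s$-blocking and $j\le s$, then $S\cap V$ is $(s-j)$-blocking. The first lemma turns a saving inside one subspace into a saving for all of $S$.

\begin{Lemma}\label{lem:ext}
Let $U_0\subseteq U$ be subspaces and $j=\dim U-\dim U_0$. There is a subspace $V$ of codimension $j$ in $\FF_q^n$ with
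\[|S\cap V|\le |S\cap U_0|+q^{-j}|S\setminus U|.\]
\end{Lemma}

\begin{proof}
Take a linear surjection $U\to\FF_q^j$ with kernel $U_0$, extend it uniformly at random to a linear map on $\FF_q^n$, and let $V$ be the kernel. Then $V\cap U=U_0$, and each $x\notin U$ lies in $V$ with probability $q^{-j}$. So the right side is the expectation of the left side.
\end{proof}

Write $x_+=\max(x,0)$, and define an increasing function of $K>0$ by
\[\Phi(K)=\frac{K^2D}{6}\,\EE_v\,(\theta_v)_+^3\,e^{K\theta_v}.\]
Since $K^2/6\le e^K$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Phi}
\Phi(K)\le e^{2K}(D\,\EE_v\theta_v^2)^{1/2}(D\,\EE_v\theta_v^4)^{1/2}=e^{2K}(W_4/D^3)^{1/2}.
\end{equation}

The next lemma is Saglam's circuit count \cite[Section 2 and Remark 3.2]{Sag}, which he states for binary Hamming balls. We repeat the proof in our setting.

\begin{Lemma}\label{lem:circuit}
Let $V$ be the common kernel of $j$ linear forms, chosen independently and uniformly at random. The points of $S\cap V$ are linearly dependent with probability at most $\Phi(Dq^{-j})$. If they are independent, then some linear form has no zero in $S\cap V$.
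\end{Lemma}

\begin{proof}
A minimal dependent set of points has $p\ge3$ members. Since $S$ is homogeneous, they have representatives in $S$ with sum zero and rank $p-1$. There are at most $W_p/p!$ such subsets of $S$, and each lies in $V$ with probability $q^{-j(p-1)}$. With $K=Dq^{-j}$, the probability in question is therefore at most
\[\sum_{p\ge3}\frac{W_p}{p!}q^{-j(p-1)}=\frac DK\,\EE_v\,\psi(K\theta_v),\qquad \psi(x)=e^x-1-x-\frac{x^2}2.\]
By Taylor's theorem $\psi(x)\le x_+^3e^x/6$ for all real $x$, which proves the first claim. For the second, choose one representative of each point and a form equal to $1$ on all of them.
\end{proof}

\begin{Corollary}\label{cor:block}
If $S$ is $s$-blocking, $s\ge1$ and $K\ge Dq^{1-s}$, then $\Phi(K)\ge1$ and $W_4\ge e^{-4K}D^3$.
\end{Corollary}

\begin{proof}
If $\Phi(K)<1$, then Lemma \ref{lem:circuit} with $j=s-1$ gives $r(S)\le s$. The second claim follows from \eqref{eq:Phi}.
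\end{proof}

To use this we need the Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{TV} and the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao. Together they give the following standard statement.

\begin{Proposition}[\cite{GGMT1,GGMT2}]\label{pro:PFR}
Let $L\ge2$, and let $A\subseteq\FF_q^n$ be a nonempty set with at least $|A|^3/L$ solutions of $a_1+a_2=a_3+a_4$. Then there is a subspace $H$ with $|H|\le|A|$ such that some coset of $H$ contains at least $L^{-C}|A|$ elements of $A$.
\end{Proposition}

Since $S=-S$, the number of solutions for $A=S$ is $W_4$. Taking the span of the coset, we get

\begin{Corollary}\label{cor:dense}
If $W_4\ge D^3/L$ with $L\ge2$, then some subspace $U$ satisfies $|U|\le qD$ and $|S\cap U|\ge L^{-C}D$.
\end{Corollary}

The two corollaries place a fraction $e^{-CK}$ of a blocking set in a small subspace. For $q=2$ we will need a fraction $c/K$, and will obtain it from the following lemma. It is a weighted form of a lemma of Bloom \cite{Bloom} on large spectra. Riesz products were used for results of this kind by Lee \cite{Lee}.

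\begin{Lemma}\label{lem:riesz}
Let $q=2$, let $0<\delta,\varepsilon\le1$, and let $H$ be a subspace. Suppose that $\theta_v\ge\delta$ for at least $\varepsilon|H|$ vectors $v$ in a coset $v_0+H$. Then there is a subspace $U\supseteq H^\perp$ with
\[\dim(U/H^\perp)\le 4\delta^{-1}\log(1/\varepsilon)\qquad\text{and}\qquad |S\cap U|>\delta D/2.\]
\end{Lemma}

\begin{proof}
Suppose not, and put $R=\lfloor4\delta^{-1}\log(1/\varepsilon)\rfloor+1$. Draw $x_1,\dots,x_R$ independently and uniformly from $S$. Let $Z$ count the indices $i$ with
\[x_i\in H^\perp+\operatorname{span}(x_1,\dots,x_{i-1}).\]
Given the earlier vectors, this event has probability at most $\delta/2$. Hence $\EE\,2^Z\le(1+\delta/2)^R$.

For fixed $x_1,\dots,x_R$, the forms $\langle x_i,\cdot\rangle$ have rank $R-Z$ on $H$. So they all vanish on at most a fraction $2^{Z-R}$ of $v_0+H$, and
\[\EE_{v\in v_0+H}\prod_{i=1}^R\bigl(1+(-1)^{\langle x_i,v\rangle}\bigr)\le2^Z.\]
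Averaging over the $x_i$ and using $1+\theta_v\ge0$, we obtain
\[\varepsilon(1+\delta)^R\le\EE_{v\in v_0+H}(1+\theta_v)^R\le(1+\delta/2)^R.\]
But $(1+\delta)/(1+\delta/2)\ge1+\delta/3\ge e^{\delta/4}$, which contradicts the choice of $R$.
\end{proof}

\section{Improved Lower Bounds}\label{sec:3}

We first treat caps, and then reduce the general case to them. For odd $q$ we use the cap set theorem.

\begin{Proposition}[Ellenberg and Gijswijt \cite{EG}]\label{pro:EG}
Let $q$ be odd. A subset of a finite $\FF_q$-space $U$ with no three distinct elements in arithmetic progression has size at most $C|U|^{1-c}$.
\end{Proposition}

\begin{Lemma}\label{lem:energy}
For odd $q$ there is $\eta=\eta(q)\in(0,1)$ such that every nonempty cap satisfies $W_4\le CD^{3-\eta}$.
\end{Lemma}

\begin{proof}
Put $L=2D^3/W_4\ge2$, and take $U$ from Corollary \ref{cor:dense}. Choose one representative of each point of $S\cap U$. If three distinct representatives satisfied $x+y=2w$, then the pair $(x,y)$ would be counted by $T(S)$. So Proposition \ref{pro:EG} gives
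\[L^{-C}D\le|S\cap U|\le CD^{1-c}.\]
Hence $L\ge cD^{\eta}$ for some $\eta\in(0,1)$ depending only on $q$.
\end{proof}

\begin{Theorem}\label{thm:odd}
Let $q$ be odd and $s\ge1$. Every $s$-blocking cap has $D\ge csq^s$.
\end{Theorem}

\begin{proof}
Put $K=Dq^{1-s}$. Corollary \ref{cor:block}, Lemma \ref{lem:energy} and Proposition \ref{pro:GV} give $e^{4K}\ge cD^\eta\ge cq^{\eta s}$. Thus $K\ge cs-C$. Since also $K\ge q$, we have $K\ge cs$ with a smaller $c$.
\end{proof}

Lemma \ref{lem:energy} is false for $q=2$: the complement of a hyperplane is a cap with $W_4=D^3$. So we cannot exclude dense pieces, and we will remove them by passing to a subspace. The tool is the following consequence of the method of Kelley and Meka \cite{KM}, with the improved bounds of Bloom and Sisask \cite{BS}.

\begin{Proposition}[{Hunter and Pohoata \cite[Lemma 2.4]{HP}}]\label{pro:HP}
Let $A$ have density $\sigma>0$ in a finite $\FF_2$-space $U$, and let $0<\tau<1$. There is a subspace $U_0\subseteq U$ of codimension at most $C\log^5(2/\sigma)\log^2(2/\tau)$ with $|U_0\setminus(A+A)|\le\tau|U_0|$.
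\end{Proposition}

The plan is as follows. In a minimal counterexample no subspace induces a much sparser graph, so the minimum eigenvalue is small in absolute value. As there are no triangles, the small positive eigenvalues then contribute little to $\Phi$. Hence there are many large eigenvalues, and we apply Proposition \ref{pro:PFR} to the set of their characters. This yields a large dense piece of $S$, whose removal contradicts minimality.

\begin{Theorem}\label{thm:two}
Let $q=2$ and $s\ge1$. Every $s$-blocking cap has $D\ge cs^{1/8}2^s$.
\end{Theorem}

\begin{proof}
Let $0<c_0\le1/4$ be a small constant. None of the constants below depends on $c_0$. Suppose that for some $s\ge1$ there is, in some dimension, an $s$-blocking cap $S$ with $D<c_0s^{1/8}2^s$. Take the least such $s$ and put $K=2c_0s^{1/8}$. By Proposition \ref{pro:GV} we have $s>c_0^{-8}$ and
\[2\le D2^{1-s}<K\le s^{1/4}.\]
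Every subspace $V$ of codimension $j$ satisfies
\begin{equation}\label{eq:min}
|S\cap V|\ge(1-j/s)2^{-j}D.
\end{equation}
This is trivial for $j=0$ and for $j\ge s$. Otherwise $S\cap V$ is an $(s-j)$-blocking cap, so by minimality
\[|S\cap V|\ge c_0(s-j)^{1/8}2^{s-j}\ge(1-j/s)^{1/8}2^{-j}D\ge(1-j/s)2^{-j}D.\]

\emph{Step 1: there are many large eigenvalues.} By \eqref{eq:eig} and the case $j=1$ of \eqref{eq:min}, we have $\theta_v\ge-1/s$ for all $v$. A binary cap has $W_3=0$. Therefore
\[D\,\EE_v(\theta_v)_+^3=D\,\EE_v(-\theta_v)_+^3\le\frac Ds\,\EE_v\theta_v^2=\frac1s.\]
So the vectors with $K\theta_v\le\frac12\log s$ contribute at most $K^2s^{-1/2}/6\le1/6$ to $\Phi(K)$. Each remaining vector lies in one of the sets
\[B_\ell=\{v:\ell\le K\theta_v<\ell+1\},\qquad \ell\in\mathbb Z,\quad \ell\ge\lfloor\tfrac12\log s\rfloor\ge1.\]
For these $\ell$ we have $K^2\le s^{1/2}\le e^{\ell+1}\le e^{2\ell}$. Thus $B_\ell$ contributes at most $e^{4\ell}D|B_\ell|/(6N)$ to $\Phi(K)$. By Corollary \ref{cor:block}, $\Phi(K)\ge1$. Since $\sum_{\ell\ge1}e^{-\ell}<1$, one of these sets $B=B_\ell$ has
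\begin{equation}\label{eq:B}
|B|\ge e^{-5\ell}N/D.
\end{equation}
Put $\delta=\ell/K$. Then $\theta_v\ge\delta$ on $B$, so $\delta\le1$ and $\ell\le K$. Also $\delta\ge1/K\ge e^{-\ell}$.

\emph{Step 2: a large part of $S$ is dense in a subspace.} Let $h(x)=\EE_{v\in B}(-1)^{\langle x,v\rangle}$. The average of $h$ over $S$ is $\EE_{v\in B}\theta_v\ge\delta$, so $\sum_{x\in S}h(x)^4\ge\delta^4D$ by convexity. By \eqref{eq:B}, the number of solutions of $v_1+v_2=v_3+v_4$ in $B$ is
\[\frac{|B|^4}{N}\sum_{x\in\FF_2^n}h(x)^4\ge\frac{\delta^4D|B|^4}{N}\ge e^{-9\ell}|B|^3.\]
Proposition \ref{pro:PFR} gives a subspace $H$ with $|H|\le|B|$ and a coset of $H$ containing at least $\varepsilon|B|$ elements of $B$, where $\varepsilon=e^{-C\ell}$. Thus $B$ has density at least $\varepsilon$ in this coset, and
\[|H^\perp|=\frac N{|H|}\le\frac{N}{\varepsilon|B|}\le\frac{e^{5\ell}}{\varepsilon}D\le e^{CK}D.\]
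Now apply Lemma \ref{lem:riesz}. Since $\delta^{-1}\log(1/\varepsilon)\le CK$, we get a subspace $U$ with
\[|U|\le e^{CK}D,\qquad \beta:=\frac{|S\cap U|}{D}>\frac\delta2\ge\frac1{2K}.\]

\emph{Step 3: removing the dense part.} The set $A=S\cap U$ has density $\sigma\ge e^{-CK}$ in $U$, and $A+A$ misses $S$ because $S$ is a cap. Proposition \ref{pro:HP} with $\tau=\sigma/2$ gives a subspace $U_0$ of codimension $j\le CK^7$ in $U$ with
\[|S\cap U_0|\le\frac\sigma2|U_0|=\frac\beta2\,2^{-j}D.\]
By Lemma \ref{lem:ext}, some subspace $V$ of codimension $j$ in $\FF_2^n$ has $|S\cap V|\le(1-\beta/2)2^{-j}D$. Comparison with \eqref{eq:min} gives $j/s\ge\beta/2\ge1/(4K)$. Hence
\[s\le4Kj\le CK^8=C(2c_0)^8s,\]
which is false if $c_0$ is small enough.
\end{proof}

\begin{Remark}
If $q=2$ and $W_5=0$, then $S$ is a cap and $A+A+A+A$ misses $S$. This sumset contains a subspace of codimension $O(\log^3(2/\sigma))$ in $U$ \cite{Fei,HKL}. For such sets the same proof, with $K=2c_0s^{1/4}$ and $j\le CK^3$, gives $D\ge cs^{1/4}2^s$.
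\end{Remark}

Proposition \ref{pro:AKS} is usually reduced to the triangle-free case by taking a random set of vertices. We take a random subspace.

\begin{Theorem}\label{thm:main}
Let $S\subseteq\FF_q^n\setminus\{0\}$ be homogeneous of size $D$, and suppose that $T(S)\le D^2/f$ with $2\le f\le D$. Then
\[\alin(S)\ge c\,\frac{q^n}{D}(\log f)^{\gamma_q},\]
where $\gamma_q=1$ for odd $q$ and $\gamma_2=1/8$.
\end{Theorem}

\begin{proof}
First let $S'$ be a cap with at most $M$ elements, where $M\ge2$. We claim that
\begin{equation}\label{eq:cap}
q^{r(S')}\le CM(\log M)^{-\gamma_q}.
\end{equation}
Put $s=r(S')-1$. If $q^s\le\sqrt M$, the claim is clear. Otherwise $s>\frac12\log_qM$, and Theorem \ref{thm:odd} or \ref{thm:two} gives $M\ge cs^{\gamma_q}q^s$, which proves it.

By Proposition \ref{pro:GV} we may assume $f\ge16$. Let $j$ be the least integer with $Dq^{-j}\le\sqrt f/2$. Then $j\ge1$ and $q^j<2qD/\sqrt f$. The common kernel $V$ of $j$ random linear forms satisfies
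\[\EE|S\cap V|\le\sqrt f/2,\qquad \EE\,T(S\cap V)=q^{-2j}T(S)\le1/4.\]
By Markov's inequality, for some choice $S\cap V$ is a cap with at most $\sqrt f$ elements. Then \eqref{eq:cap} gives
\[q^{r(S)}\le q^jq^{r(S\cap V)}\le CD(\log f)^{-\gamma_q}.\qedhere\]
\end{proof}

A standard random construction shows that $\gamma_q$ cannot be replaced by a number greater than $2$.

\begin{Proposition}\label{pro:upper}
For every $s\ge1$ there is an $s$-blocking cap with $D\le Cs^2q^s$.
\end{Proposition}

\begin{proof}
It is enough to treat large $s$. Draw $m=\lceil5s^2q^s\log q\rceil$ vectors independently and uniformly from $\FF_q^{4s}$. The probability that some $s$ linear forms have no common zero among them is at most $q^{4s^2}\exp(-mq^{-s})\le q^{-s^2}$. The probability that some three of them are linearly dependent is at most $m^3q^{3-4s}$. Both tend to $0$. If neither event occurs, the nonzero multiples of the vectors form the required cap.
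\end{proof}

If $S\cup\{0\}$ is a subspace, then $\alin(S)=q^n/(D+1)$ and nothing is gained. We now show that for large $D$ a bounded gain forces $S\cup\{0\}$ to contain a subspace of large dimension. In particular, the gain is unbounded when the clique number of $G(S)$ is bounded.

\begin{Theorem}\label{thm:inverse}
For all $t,M\ge1$, with $t$ an integer, there is $D_0=D_0(q,t,M)$ with the following property. If $S$ is homogeneous, $D\ge D_0$, and $S\cup\{0\}$ contains no subspace of dimension $t$, then $\alin(S)\ge Mq^n/D$.
\end{Theorem}

\begin{proof}
Let $g(s)$ be the least size of an $s$-blocking homogeneous set $S$, in any dimension, such that $S\cup\{0\}$ contains no subspace of dimension $t$. Put $g(s)=\infty$ if there is none. It suffices to show that $g(s)/q^s\to\infty$. Indeed, this gives $D\ge Mq^{r(S)}$ when $r(S)$ is large, and for bounded $r(S)$ the same inequality holds once $D$ is large.

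Suppose that $\kappa=\liminf g(s)/q^s$ is finite. By Proposition \ref{pro:GV}, $\kappa\ge1$. Corollaries \ref{cor:block} and \ref{cor:dense} with $K=2q\kappa$ give $\beta=\beta(q,\kappa)\in(0,1)$ such that, for $s\ge1$, every $s$-blocking homogeneous set with $D\le2\kappa q^s$ has a subspace $U$ with
\[|U|\le qD,\qquad |S\cap U|\ge\beta D.\]
Choose $\xi\in(0,1)$ with $(1-\beta)(1+\xi)<1-\xi$. Choose $s_0\ge1$ such that $g(s)\ge(1-\xi)\kappa q^s$ for all $s\ge s_0$, and put $a=\lceil\log_q(2q\kappa)\rceil$.

Take a large $s$ with $g(s)\le(1+\xi)\kappa q^s$, a set $S$ attaining $g(s)$, and its subspace $U$. Then $\beta q^s\le|U|\le q^{s+a}$. The theorem of Graham, Leeb and Rothschild \cite{GLR} says that every $2$-colouring of the points of a space of large enough dimension has a monochromatic subspace of any prescribed dimension. Colour the points of $U$ by membership in $S$. For large $s$ we get a subspace $U_0\subseteq U$ of dimension $s_0+a$ that misses $S$. Its codimension in $U$ is some $j\le s-s_0$. Lemma \ref{lem:ext} now gives a subspace $V$ of codimension $j$ with
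\[g(s-j)\le|S\cap V|\le(1-\beta)q^{-j}D<(1-\xi)\kappa q^{s-j}.\]
This contradicts the choice of $s_0$.
\end{proof}

\section{The Minimum Eigenvalue Algorithm}\label{sec:4}

The algorithm of \cite{Ye} starts from $V=\FF_q^n$. While $S\cap V$ is nonempty, it chooses a linear form on $V$ whose character has the minimum eigenvalue in the graph induced on $V$, and replaces $V$ by the kernel. By \eqref{eq:eig}, each step leaves as few elements of $S$ as possible. Nevertheless the algorithm can lose the whole gain of Theorem \ref{thm:main}.

\begin{Theorem}\label{thm:greedy}
For every prime $q$ there are caps $S\subseteq\FF_q^n$, with $D$ arbitrarily large, on which every run of the minimum eigenvalue algorithm returns a subspace of size at most $Cq^n/D$.
\end{Theorem}

\begin{proof}
Let $a$ be a large integer, to be fixed in terms of $q$. Until the last paragraph the constants do not depend on $a$. Put $b_0=m_0=0$ and, for $j\ge1$,
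\[b_j=\lceil q^{a+3j/4}\rceil,\qquad t_j=(q-1)m_{j-1}+b_j,\qquad m_j=m_{j-1}+t_j,\qquad n_j=4(a+j).\]
Then $m_j=q^j\sum_{i\le j}b_iq^{-i}\le Cq^{a+j}$.

Fix $s\ge1$ and $n=n_s$. Let $E_0=\{0\}$. For $1\le j\le s$, let $E_j$ be the span of the first $n_j$ unit vectors, and let $F_j$ be the span of the first $n_j-1$. Thus $E_{j-1}\subseteq F_j\subseteq E_j$. Draw $t_j$ vectors \emph{of level $j$} uniformly from $e_{n_j}+F_j$, all draws being independent. Let $S_j$ consist of the nonzero multiples of the vectors of level at most $j$, and put $S=S_s$.

The probability that, for some $j$, a vector of level $j$ lies in the span of one or two other drawn vectors of level at most $j$ is at most
\[\sum_jm_j^3q^{3-n_j}\le Cq^{-a}<1/2.\]
Outside this event the drawn vectors give distinct points, and $S$ is a cap with $D=(q-1)m_s$.

For a linear form $\varphi$, the contribution of level $j$ to its eigenvalue is
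\[Y_j(\varphi)=\sum_{x\text{ of level }j}\bigl(q\mathbf 1_{\varphi(x)=0}-1\bigr),\]
which depends only on the restriction of $\varphi$ to $E_j$. It equals $(q-1)t_j$ if $\varphi$ vanishes on $E_j$, and $-t_j$ if $\varphi$ vanishes on $F_j$ but not on $E_j$. If $\varphi$ does not vanish on $F_j$, the summands have mean zero. Hoeffding's inequality then gives
\begin{equation}\label{eq:noise}
|Y_j(\varphi)|\le u_j:=q\sqrt{t_jn_j\log q}
\end{equation}
with probability at least $1-2q^{-2n_j}$. There are $q^{n_j}$ restrictions, and $\sum_j2q^{-n_j}<1/2$. So we can fix a draw that gives a cap of size $(q-1)m_s$ and satisfies \eqref{eq:noise} for all $j$ and all such $\varphi$. For $a$ large, uniformly in $j\ge1$,
\begin{equation}\label{eq:gap}
u_1+\dots+u_j\le C\sqrt{(a+j)q^{a+j}}<b_j-b_{j-1}.
\end{equation}

Suppose that the current space satisfies $V\supseteq E_j$ and $S\cap V=S_j$ with $j\ge1$. This holds at the start, with $j=s$. A form $\varphi$ on $V$ with $\ker\varphi\cap E_j=F_j$ has eigenvalue $(q-1)m_{j-1}-t_j=-b_j$. We claim that every other form has a larger eigenvalue. This is clear if $\varphi$ vanishes on $E_j$. Otherwise let $i\le j$ be least such that $\varphi$ does not vanish on $E_i$. The levels above $i$ satisfy \eqref{eq:noise}. If $\varphi$ vanishes on $F_i$, then $i<j$, and the levels up to $i$ contribute $-b_i\ge-b_{j-1}$. If it does not, they contribute at least $-u_i$. In both cases \eqref{eq:gap} shows that the eigenvalue is at least
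\[-b_{j-1}-(u_1+\dots+u_j)>-b_j.\]

So the next space contains $E_{j-1}$ and meets $S$ in $S_{j-1}$. By induction the algorithm takes exactly $s$ steps, and returns a subspace of size $q^{n-s}$. Since $a$ depends only on $q$, we have $D\le Cq^s$. Also $D\to\infty$ as $s\to\infty$.
\end{proof}

For caps over odd $q$, the gain is recovered by using the minimum eigenvalue only in the last step. This is the procedure used for Hamming balls in \cite{Sag}. Let $\eta$ be as in Lemma \ref{lem:energy}.

\begin{algorithm}[ht]
\caption{An independent subspace for a nonempty cap, $q$ odd}\label{alg:1}
\begin{algorithmic}
\STATE $j\leftarrow\lceil\log_q(8D/(\eta\log D))\rceil$;
\STATE $V\leftarrow$ the common kernel of $j$ random linear forms;
\IF{$S\cap V\ne\emptyset$}
\STATE apply one step of the minimum eigenvalue algorithm to $V$;
\ENDIF
\RETURN $V$.
\end{algorithmic}
\end{algorithm}

\begin{Corollary}
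Let $q$ be odd and let $S$ be a nonempty cap. Algorithm \ref{alg:1} returns a subspace of size at least $cq^n(\log D)/D$, which is independent with probability at least $1-CD^{-\eta/4}$.
\end{Corollary}

\begin{proof}
The output has size at least $q^{n-j-1}$. Since $Dq^{-j}\le\frac\eta8\log D$, inequality \eqref{eq:Phi} and Lemma \ref{lem:energy} give $\Phi(Dq^{-j})\le CD^{-\eta/4}$. By Lemma \ref{lem:circuit}, outside an event of this probability some form has no zero in $S\cap V$. By \eqref{eq:eig}, the same then holds for every form of minimum eigenvalue.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:5}

For homogeneous Cayley graphs over a fixed odd prime field, the Ajtai--Koml\'os--Szemer\'edi bound is attained by a subspace, up to a constant factor. Over $\FF_2$ we have proved this only with a smaller power of the logarithm. Most of the loss comes from Proposition \ref{pro:HP}.

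\begin{Problem}
Does Theorem \ref{thm:main} hold with $\gamma_2=1$?
\end{Problem}

For odd $q$, Theorem \ref{thm:odd} and Proposition \ref{pro:upper} place the least size of an $s$-blocking cap between $csq^s$ and $Cs^2q^s$.

\begin{Problem}
What is its order of magnitude?
\end{Problem}

Our proof of Theorem \ref{thm:inverse} gives no useful rate.

\begin{Problem}
If $S\cup\{0\}$ contains no subspace of a fixed dimension $t$, is the gain at least a positive power of $\log D$?
\end{Problem}

Finally, the graphs in Theorem \ref{thm:greedy} are not Gilbert graphs. The asymptotic behaviour of the minimum eigenvalue algorithm on the Gilbert graph, which is asked for in \cite{Ye}, is not settled here. Theorem \ref{thm:greedy} shows that an unbounded gain for that algorithm cannot follow from a triangle count alone.

\end{document}
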